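\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A polynomial lower bound on the free energy fluctuations of the zero-field MSK model below the critical temperature}
\author{Claude}
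\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian multi-species Sherrington--Kirkpatrick model with no external field and a fixed nonzero variance profile, which need not be positive semi-definite. We prove that the free energy has variance at least $cN^{1/17}$ at every fixed inverse temperature above the spectral threshold $\beta_c$. Suppose next that the species densities converge at rate $O(N^{-1})$ and that $\beta^2=\beta_c^2+dN^{-\alpha}$ with $d>0$. Then the variance lies between $cN^{(1-3\alpha)/17}$ and $CN^{1-3\alpha}$ for $0\le\alpha<1/3$, and it is $O(\log N)$ for $\alpha\geq1/3$. Hence the polynomial term in the upper bound of Collins-Woodfin and Le (2025) can be removed exactly when $\alpha\geq 1/3$.
\end{abstract}

\section{Introduction}

The free energy of the zero-field Sherrington--Kirkpatrick (SK) model has fluctuations of order one at high temperature \cite{ALR}. At the critical temperature, Chen and Lam \cite{ChenLam} bounded its variance by $O(\log^2N)$, and the variance is now known to be $\frac16\log N+O(1)$ \cite{DuHuang,YChen}. Below that temperature the fluctuations become polynomial. Cheng, Liu, Shao and Xu \cite{CLSX} found a Tracy--Widom limit on the scale $N^{1/3-\alpha}$ at distance $N^{-\alpha}$ from the critical point, for $1/4<\alpha<1/3$. At fixed low temperature, Aronow and Lopatto \cite{AL} placed the variance between the orders $N^{4/15}$ and $N^{7/15}$, and the preprint \cite{OpenAI} obtains the order $N^{1/3}$.

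This note concerns lower bounds for the multi-species (MSK) model, in which the variance of a coupling depends on the species of its two endpoints.

\begin{definition}[MSK model]
Fix $k\geq1$, a diagonal $k\times k$ matrix $\Lambda$ with positive diagonal and trace one, and a nonzero symmetric $k\times k$ matrix $\Delta^2$ with non-negative entries. Split $\{1,\dots,N\}$ into species $I_1,\dots,I_k$ of sizes $N_1,\dots,N_k$, with $\Lambda_N:=\diag(N_s/N)\to\Lambda$. The Hamiltonian and the free energy are
\begin{equation}
H_N(\sigma)=\frac1{\sqrt N}\sum_{i,j=1}^Ng_{ij}\sigma_i\sigma_j,\qquad
F_N(\beta)=\log\sum_{\sigma\in\{-1,1\}^N}e^{\beta H_N(\sigma)},
\end{equation}
where the $g_{ij}$ are independent centered Gaussians, of variance $\Delta^2_{st}$ when $(i,j)\in I_s\times I_t$.
\end{definition}

The limiting free energy was found in \cite{Barra,PanchenkoMSK} for positive definite $\Delta^2$. Indefinite profiles, such as the bipartite one, were treated only recently \cite{CIM}. Write $\rho$ for the spectral radius and set
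\begin{equation}
\beta_c=\rho(2\Lambda\Delta^2)^{-1/2}.
\end{equation}
For $\beta<\beta_c$, Dey and Wu \cite{DeyWu} proved that $F_N(\beta)$ has Gaussian fluctuations of order one. For positive semi-definite $\Delta^2$ and $\Lambda_N=\Lambda+O(N^{-1})$, Collins-Woodfin and Le \cite{CWL} proved that $\Var F_N(\beta_c)=O(\log^2N)$ and that, for $d,\alpha>0$,
\begin{equation}\label{eq:CWL}
\Var F_N\Big(\sqrt{\beta_c^2+dN^{-\alpha}}\Big)\leq C\big(\log^2N+N^{1-\alpha}\big).
\end{equation}

We determine the values of $\alpha$ for which a power of $N$ must appear in \eqref{eq:CWL}. We know of no earlier diverging lower bound for a general MSK model at low temperature. The proof in \cite{CLSX} uses the orthogonal invariance of the SK couplings, and the proof in \cite{AL} uses the Parisi formula together with the description of its minimizer in \cite{Lopatto}. Our argument needs no formula for the limiting free energy, and this is why it covers indefinite profiles.

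We measure the distance to the critical point at size $N$ by
\begin{equation}
\tau=\rho(A)-1,\qquad\text{where } A=2\beta^2\Delta^2\Lambda_N .
\end{equation}

\begin{theorem}\label{thm:main}
Consider any MSK model and fix $B>\beta_c$. There are $c,C>0$ such that the following statements hold for all large $N$ and all $\beta\in[\beta_c,B]$.
\begin{enumerate}
\item If $N\tau^3\geq\log N$, then
\begin{equation}
\Var F_N(\beta)\geq c\,(N\tau^3)^{1/17},\qquad
\sup_{z\in\RR}\PP\big(z\leq F_N(\beta)\leq z+1\big)\leq C\,(N\tau^3)^{-1/34}.
\end{equation}
\item In all cases, $\Var F_N(\beta)\leq C\max\{\log N,\,N\tau^3\}$.
\end{enumerate}
\end{theorem}

In particular, $\Var F_N(\beta)\geq cN^{1/17}$ for each fixed $\beta>\beta_c$, and no centering makes $F_N(\beta)$ tight. Together with \cite{DeyWu}, this shows that the regime of order-one fluctuations ends at $\beta_c$ in every MSK model. In the setting of \eqref{eq:CWL} we have $\tau=d\beta_c^{-2}N^{-\alpha}+O(N^{-1})$, which gives the following.

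\begin{corollary}\label{cor}
Consider any MSK model with $\Lambda_N=\Lambda+O(N^{-1})$. Fix $d>0$ and $\alpha\geq0$, and let $\beta^2=\beta_c^2+dN^{-\alpha}$. For large $N$,
\[
cN^{(1-3\alpha)/17}\leq\Var F_N(\beta)\leq CN^{1-3\alpha}\quad\text{if }\alpha<\tfrac13,\qquad
\Var F_N(\beta)\leq C\log N\quad\text{if }\alpha\geq\tfrac13.
\]
\end{corollary}

The lower bound is the main result. The upper bound comes from an estimate that we need along the way, and follows the convexity and entropy approach used for the critical SK model in \cite{YChen}.

\subsection{Proof set-up}\label{sec:setup}

For two configurations, let $R\in\RR^k$ be the vector of overlaps $R_s=N_s^{-1}\sum_{i\in I_s}\sigma_i\sigma_i'$. Then $\EE H_N(\sigma)H_N(\sigma')=N\cR(R)$, where $\cR(R)=R^T\Lambda_N\Delta^2\Lambda_NR$. Define
\[
\psi(\lambda)=\lambda^{-1}\log\EE e^{\lambda F_N(\beta)},\qquad\psi(0)=\EE F_N(\beta).
\]
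We start from an idea of Aronow and Lopatto \cite{AL}: by gauge symmetry and log-concavity, a small variance forces $\psi$ to be almost constant on a long interval. We show that this flatness creates an atom at zero in the overlap distribution of a slightly perturbed model, followed by a gap. Each end of the gap must then satisfy a spectral stability condition, and we prove that the two conditions are incompatible.

The perturbed model has parameters $\lambda\in(0,1/4)$, $r\in[0,1]$, $\kappa\geq0$, and an integer $K\geq N^2$ for which $L=\lambda K$ is an integer. Put $x_l=l/K$. Take copies $H',H''$ of $H_N$ and vectors $h_1,\dots,h_{K-1}\sim\mathcal N(0,\frac\kappa K I_N)$, all independent, and set
\[
\cH(\sigma)=\beta\sqrt{1-r}\,H'(\sigma)+\beta\sqrt r\,H''(\sigma)+\sum_{l=1}^{K-1}h_l\cdot\sigma,\qquad Z=\sum_\sigma e^{\cH(\sigma)}.
\]
We reveal $h_l$ at level $l$, $H'$ at level $L$, and $H''$ at level $2L$. Let $(\cF_l)_{0\leq l<K}$ be the resulting filtration. The fraction of the coupling variance revealed by level $l$ is denoted by $\theta_l$, so $\theta_l$ equals $0$, $1-r$ and $1$ on $[0,L)$, $[L,2L)$ and $[2L,K)$ respectively. Define
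\[
U_{K-1}=\log Z,\qquad U_{l-1}=x_l^{-1}\log\EE[e^{x_lU_l}\mid\cF_{l-1}],\qquad \Psi(r,\kappa)=U_0 .
\]
By H\"older's inequality, each $U_l$ is a convex function of the Gaussian variables. Let $Q$ be the law under which level $l$ is tilted by $e^{x_l(U_l-U_{l-1})}$ and $\sigma$ is finally drawn from the Gibbs measure. Its density with respect to Gaussian measure times counting measure is
\begin{equation}\label{eq:Q}
\exp\Big(\cH(\sigma)-\frac1K\sum_{l=0}^{K-1}U_l\Big).
\end{equation}
We write $\EE_l$ for the expectation over two copies $\sigma,\sigma'$ under $Q$ that share the levels up to $l$ and are conditionally independent afterwards. We set $p_l=\EE_lR$. Since $m_l=\EE_Q[\sigma\mid\cF_l]$ is a martingale, the coordinates of $p_l$ are non-decreasing in $l$, and $p_0=0$.

We use the standard representation by a Ruelle cascade $(w_\gamma)$ with parameters $x_1<\dots<x_{K-1}$; see \cite[Chapters 2 and 4]{Panchenko} and \cite[Chapter 14]{Talagrand}. Attach an independent copy of the level-$l$ variables to each vertex of depth $l$. Then $\Psi=\EE\log\sum_{\gamma,\sigma}w_\gamma e^{\cH_\gamma(\sigma)}$. Under the averaged Gibbs measure on pairs $(\gamma,\sigma)$, the tree spanned by finitely many replicas has the same law as for the bare cascade. In particular, the branching level $\gamma^1\wedge\gamma^2$ is uniform on $\{0,\dots,K-1\}$. Given that tree, the Gaussian variables and the spins are generated by the kernels of $Q$, independently along distinct branches. Gaussian integration by parts therefore gives
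\begin{equation}\label{eq:derivs}
\partial_r\Psi=\frac{\beta^2N}{2K}\sum_{L\leq l<2L}\EE_l\cR(R),\qquad
\partial_\kappa\Psi=\frac N2x_{K-1}-\frac1{2K}\sum_{l,s}x_lN_sp_{l,s}.
\end{equation}

\subsection{Beyond the exponent $1/17$}

The threshold $\alpha=1/3$ in Corollary \ref{cor} is sharp, but we do not expect the exponent $1/17$ to be. For the SK model, the results quoted above give larger exponents when $\alpha=0$ and when $1/4<\alpha<1/3$. They suggest that the true order is $N^{\min\{1/3,\,2/3-2\alpha\}}$ for $0\le\alpha<1/3$, which we do not prove. Our losses come from the auxiliary field. It must be strong enough to make the overlaps concentrate, yet weak enough to preserve the flatness of $\psi$.

\section{Proof}

In the lemmas below, $\Delta^2$ is nonzero and irreducible, $\beta$ stays in a compact subset of $(0,\infty)$, and $N$ is large. Constants may depend on that compact set, on $\Lambda$ and $\Delta^2$, and on a fixed $c_0>0$. They do not depend on $\lambda,r,\kappa,K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert--Schmidt norm. The main task is to show that $\psi$ is not flat.

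\begin{lemma}\label{lem:main}
Along any sequence with $N\to\infty$ and $N\tau^3\geq c_0\log N$, the choice $\lambda=1/\lceil(N\tau^3)^{1/34}\rceil$ gives $\lambda\big(\psi(2\lambda)-\psi(\lambda)\big)\to\infty$.
\end{lemma}

To work close to $\beta_c$, we also need to know that the overlaps are at most of order $\tau$.

\begin{lemma}\label{lem:apriori}
Let $\bar\tau\geq\tau$ be bounded, with $N\bar\tau^3\geq c_0\log N$. Then $\Var F_N(\beta)\leq CN\bar\tau^3$. Moreover, if $\kappa\leq\bar\tau^2$, then $\EE_l|R|^2\leq C\bar\tau^2$ for every $l$.
\end{lemma}

We first deduce the theorem from these two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The free energy is a sum of independent terms, one for each irreducible block of $\Delta^2$. A zero block contributes a constant. A nonzero block with $N'\asymp N$ spins is an MSK model at inverse temperature $\beta\sqrt{N'/N}$, and its matrix $A$ is the corresponding block of the original one. For the variance bounds we may thus assume irreducibility. Part 2 is then Lemma \ref{lem:apriori} with $\bar\tau=\max\{\tau,(N^{-1}\log N)^{1/3}\}$.

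Let $G$ and $(G_\sigma)$ be independent standard Gumbel variables. The variable $Y=F_N(\beta)+G$ has the law of $\max_\sigma(\beta H_N(\sigma)+G_\sigma)$. By gauge symmetry, conditioning the maximizer to be $\one$ does not change this law. The conditioning restricts the log-concave law of $(g_{ij},G_\sigma)$ to a convex set, on which the maximum is linear. By Pr\'ekopa's theorem, $Y$ is log-concave.

Put $V=\Var Y=\Var F_N(\beta)+\pi^2/6$. A log-concave variable has density at most $V^{-1/2}$ and satisfies $\EE e^{c|Y-\EE Y|/\sqrt V}\leq2$. If $2\lambda\sqrt V\leq c$, Jensen's inequality in $G$ yields
\[
2\lambda\big(\psi(2\lambda)-\psi(\lambda)\big)\leq\log\EE e^{2\lambda(F_N-\EE F_N)}\leq\log2 .
\]
For large $N$ this contradicts Lemma \ref{lem:main}, which proves the variance bound in part 1. The second bound in part 1 follows from $\PP(z\leq F_N\leq z+1)\,\PP(|G|\leq1)\leq3V^{-1/2}$, which does not require irreducibility.
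\end{proof}

The proof of Lemma \ref{lem:main} compares each spin with a one-spin system, whose properties we now collect. Let $x:[0,\bar T]\to(0,1]$ be a non-decreasing step function with $\bar T\leq C$. Write $\Phi_j=\partial_y^j\Phi$ and define
\begin{gather*}
\partial_u\Phi+\tfrac12\big(\Phi_2+x(u)\Phi_1^2\big)=0,\qquad\Phi(\bar T,y)=\log\cosh y,\\
dY_u=x(u)\Phi_1(u,Y_u)\,du+dB_u,\qquad Y_0=0,\qquad\Gamma(u)=\EE\Phi_1(u,Y_u)^2,
\end{gather*}
where $(B_u)$ is a Brownian motion. The function $\Phi$ is even, each $\Phi_j$ with $j\ge1$ is bounded uniformly in $x$, and $|\Phi_1|\leq1$, $0<\Phi_2\leq1$; see \cite{AC}. For $y\geq0$ we also have
\begin{equation}\label{eq:shape}
\Phi_2\geq e^{-3(\bar T-u)}\sech^2y,\qquad-\Phi_3\geq2e^{-6(\bar T-u)}\tanh y\,\sech^2y.
\end{equation}
Indeed, let $\mathcal L=\partial_u+\frac12\partial_y^2+x\Phi_1\partial_y$. Then $(\mathcal L+x\Phi_2)\Phi_2=0$ and $(\mathcal L+3x\Phi_2)\Phi_3=0$, while $\mathcal L$ applied to either right side of \eqref{eq:shape} is non-negative. The maximum principle applies on the line for $\Phi_2$ and on the half-line for the odd function $\Phi_3$.

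It\^o's formula gives $\Gamma'=\EE\Phi_2^2$ and $\Gamma''=\EE[\Phi_3^2-2x\Phi_2^3]$. Since $\EE Y_u^2\leq Cu$, it follows that
\begin{equation}\label{eq:Gamma}
c\leq\Gamma'\leq1,\qquad-2x(u)\leq\Gamma''(u)\leq Cu-c\,x(u).
\end{equation}
If $\tilde x$ is a second step function and $\eta=\int|x-\tilde x|$, then
\begin{equation}\label{eq:lip}
|\Gamma(u)-\tilde\Gamma(u)|\leq C\eta u,\qquad|\Gamma'(u)-\tilde\Gamma'(u)|\leq C\eta.
\end{equation}
To see this, note that $\Phi-\tilde\Phi$ solves a linear equation with source $\frac12(x-\tilde x)\Phi_1^2$, so its spatial derivatives are $O(\eta)$. Oddness gives $|\Phi_1-\tilde\Phi_1|\leq C\eta|y|$ and $|\Phi_1|\leq|y|$. With a common Brownian motion, Gronwall's inequality gives $\EE|Y_u-\tilde Y_u|^2\leq C\eta^2u$, and \eqref{eq:lip} follows.

Returning to the perturbed model with $\kappa>0$, define
\begin{equation}\label{eq:T}
T_l=\kappa x_l\one+\theta_lAp_l\in\RR^k.
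\end{equation}
For each species $s$, let $x^s(u)=x_l$ on $(T_{l-1,s},T_{l,s}]$, and let $\Gamma_s$ be the corresponding function on $[0,T_{K-1,s}]$. We write $\Gamma(T)=(\Gamma_s(T_s))_s$, and we multiply, divide and compare vectors coordinatewise. The following three lemmas are proved later.

\begin{lemma}\label{lem:cavity}
Suppose that $N\tau^3\geq c_0\log N$, that $0<\kappa\leq\tau^2$, and that $\zeta:=(N\kappa\tau)^{-1/4}\leq1/10$. Then
\[
\frac1K\sum_l\EE_l|R-p_l|^2\leq C\tau^2\zeta,\qquad\frac1K\sum_l|p_l-\Gamma(T_l)|\leq C\tau^2\zeta.
\]
\end{lemma}

\begin{lemma}\label{lem:gap}
In the one-spin system, suppose that $x$ is constant on $(0,T]$. Put $a=T\Gamma'(0)/\Gamma(T)$ and $b=T\Gamma'(T)/\Gamma(T)$. Then
\[
\text{\rm(i)}\quad a+b\geq2+cT^2,\qquad\qquad\text{\rm(ii)}\quad a^{-1}+b^{-1}\leq2\ \text{ if }a<1.
\]
\end{lemma}

\begin{lemma}\label{lem:matrix}
Let $M$ be a nonzero irreducible symmetric $k\times k$ matrix with non-negative entries, whose nonzero entries are within a factor $C$ of one another. Let $\pi_s=\sum_tM_{st}$ and $P_{st}=M_{st}/\pi_s$. Let $\delta\in(0,1]$ and $a,b\in(0,\infty)^k$. Assume that $a_s+b_s\geq2+\delta$ for all $s$, and that $a_s^{-1}+b_s^{-1}\leq2$ whenever $a_s<1$. Then
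\[
\max\{\rho(P\diag a),\,\rho(P\diag b)\}\geq1+c\delta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Suppose that $\psi(2\lambda)-\psi(\lambda)\leq C/\lambda$ along a subsequence. We have $\lambda\to0$ and $N\tau^3\asymp\lambda^{-34}$. Choose
\[
\xi=(\log\lambda)^{-2},\qquad r_0=\xi\lambda^2\tau,\qquad\kappa=\xi^3\lambda^5\tau^2,\qquad\delta=\xi^2\lambda.
\]
The error in Lemma \ref{lem:cavity} is then at most
\begin{equation}\label{eq:eps}
\varepsilon:=C\tau^2\xi^{-3/4}\lambda^{29/4}=o(\kappa\delta^2).
\end{equation}
Write $\rho[d]=\rho(A\diag d)$. We repeatedly use the following fact: if $M$ is a non-negative matrix and $v$ is a positive vector, then $Mv\leq tv$ implies $\rho(M)\leq t$, and $Mv\geq tv$ implies $\rho(M)\geq t$.

\emph{Step 1: stability at zero.}
We have $\Psi(0,0)=\psi(\lambda)$, and $\Psi(r_0,0)\leq\psi(2\lambda)$ by Jensen's inequality. By \eqref{eq:derivs} and Lemma \ref{lem:apriori},
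\[
\Psi(r_0,\kappa)-\Psi(0,\kappa)\leq C/\lambda+CN\kappa\tau\leq CN\kappa\tau.
\]
Fix $r\in[0,r_0]$ with $\partial_r\Psi(r,\kappa)\leq CN\kappa\tau/r_0$. Then \eqref{eq:derivs} and Lemma \ref{lem:cavity} give
\begin{equation}\label{eq:flat}
\frac1K\sum_{L\leq l<2L}\cR(p_l)\leq C\kappa\tau/r_0+C\varepsilon\leq C\lambda(\xi\lambda\tau)^2.
\end{equation}

Call a level $l\geq L$ \emph{good} if $|p_l-\Gamma(T_l)|\leq\varepsilon/\delta$. Fewer than $\delta K$ levels $l\geq L$ fail to be good, and $\varepsilon/\delta=o(\kappa\delta)$ by \eqref{eq:eps}. At a good level, $T_{l,s}\geq\kappa\lambda$ and \eqref{eq:Gamma} show that $p_{l,s}\asymp T_{l,s}$. Also $T_{l,s}\geq cp_{l,t}$ whenever $\Delta^2_{st}>0$. By irreducibility, all coordinates of $p_l$ and $T_l$ are comparable. Furthermore,
\begin{equation}\label{eq:fixed}
(1-r_0)A\Gamma(T_l)\leq T_l\leq A\Gamma(T_l)+2\kappa\one\qquad\text{for good }l.
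\end{equation}

The terms in \eqref{eq:flat} are non-negative, and $\cR(p_l)\asymp|T_l|^2$ at good levels. Hence some good $l_0\in[L,2L)$ has $|T_{l_0}|\leq C\xi\lambda\tau$. By \eqref{eq:fixed}, $\rho[\Gamma(T_{l_0})/T_{l_0}]\leq1+2r_0$. By \eqref{eq:Gamma}, $\Gamma_s''\geq-4\lambda$ on $[0,T_{l_0,s}]$. Therefore
\begin{equation}\label{eq:bottom}
\rho[\Gamma'(0)]\leq1+C\xi\lambda^2\tau.
\end{equation}

\emph{Step 2: the overlap jumps.}
In the one-spin system, $\frac d{du}\EE\Phi_2=-x\Gamma'$, and $\Phi_2=1-\Phi_1^2$ at the final time. Summation by parts gives
\[
\Gamma_s'(0)^{1/2}=1-\frac1K\sum_l\Gamma_s(T_{l,s}),\qquad\text{so}\qquad
\rho[\Gamma'(0)]\geq(1+\tau)\Big(1-\frac2K\sum_l|T_l|\Big).
\]
With \eqref{eq:bottom}, this shows that the average of $|T_l|$ is at least $c\tau$. Now $|T_l|$ is increasing, and it is at most $C\tau$ by Lemma \ref{lem:apriori}. Thus there is $c_1>0$ such that $|T_l|\geq c_1\tau$ whenever $x_l\geq1-c_1$.

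Put $t_*=\sqrt\xi\,\lambda\tau$, and let $l_1$ be the first good level with $|T_{l_1}|\geq t_*$. Then $l_1>l_0$ and $x_{l_1}\leq1-c_1/2$. We claim that, for any $m\geq\lambda$ and $u_0=o(|T_{l_1}|)$,
\begin{equation}\label{eq:claim}
x^s(u)\geq m\ \text{ for all $s$ and all }u>u_0\quad\Longrightarrow\quad|T_{l_1}|\geq cm.
\end{equation}
Indeed, write $T=T_{l_1}$. If $|T|/m$ is smaller than a suitable constant, then \eqref{eq:Gamma} gives
\[
\frac{\Gamma_s(T_s)}{T_s}=\Gamma_s'(0)+\int_0^{T_s}\Big(1-\frac u{T_s}\Big)\Gamma_s''(u)\,du\leq(1-cm|T|)\,\Gamma_s'(0).
\]
On the other hand, \eqref{eq:fixed} gives $\rho[\Gamma(T)/T]\geq1-C\kappa/|T|$. Comparing with \eqref{eq:bottom}, we get $\lambda t_*\leq C\xi\lambda^2\tau+C\kappa/t_*$. The right side is $o(\lambda t_*)$, so this is impossible and \eqref{eq:claim} holds.

Since $T_{L-1}\leq\kappa\one$, we may apply \eqref{eq:claim} with $m=\lambda$ and $u_0=\kappa$. We obtain $|T_{l_1}|\geq c\lambda$, and in particular $t_*=o(|T_{l_1}|)$. Next, let $l_-$ be the last good level before $l_1$, and from now on put $m=x_{l_-}$. Then $|T_{l_-}|<t_*$ and $x_{l_1}\leq m+2\delta$. A second application of \eqref{eq:claim}, with $u_0=t_*$, gives
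\begin{equation}\label{eq:jump}
|T_{l_1}|\geq cm\geq c\lambda.
\end{equation}

\emph{Step 3: stability after the jump.}
Choose good levels $l_1<l_2<\dots<l_{\lceil1/\xi\rceil}$ with consecutive differences between $\delta K$ and $3\delta K$. They all satisfy $x_{l_j}\leq m+C\xi\lambda$. The sum $\sum_s\log T_{l_j,s}$ increases by $O(|\log\lambda|)=o(1/\xi)$ in total. Hence two consecutive levels $l<l'$ of this list satisfy $T_{l',s}=(1+o(1))T_{l,s}$ for every $s$.

Write $T=T_l$ and $T'=T_{l'}$. Since $\theta_{l'}\geq\theta_l\geq1-r_0$,
\[
T'-T\geq\kappa\delta\one+(1-r_0)A(p_{l'}-p_l)\geq(1-r_0)A\big(\Gamma(T')-\Gamma(T)\big).
\]
Thus $\rho[(\Gamma(T')-\Gamma(T))/(T'-T)]\leq1+2r_0$. By \eqref{eq:Gamma} and \eqref{eq:jump}, $|\Gamma_s''|\leq C|T|$ on $[T_s,T_s']$. So this difference quotient equals $\Gamma'(T)+o(|T|^2)$. Both $r_0$ and $\kappa/|T|$ are also $o(|T|^2)$. Together with \eqref{eq:fixed} and \eqref{eq:bottom}, we obtain
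\begin{equation}\label{eq:three}
\max\{\rho[\Gamma'(0)],\,\rho[\Gamma'(T)]\}\leq1+o(|T|^2),\qquad(A\Gamma(T))_s=\big(1+o(|T|^2)\big)T_s.
\end{equation}

\emph{Step 4: the contradiction.}
We have $\int_0^{T_s}|x^s-m|\leq mt_*+C\xi\lambda|T|=o(|T|^2)$. By \eqref{eq:lip}, the relations \eqref{eq:three} remain true when each $x^s$ is replaced by the constant $m$ on $[0,T_s]$. Make this replacement, let $a_s,b_s$ be the numbers in Lemma \ref{lem:gap} for species $s$, and put
\[
M_{st}=N_sA_{st}\Gamma_s(T_s)\Gamma_t(T_t).
\]
This matrix is symmetric, and its nonzero entries are comparable. In the notation of Lemma \ref{lem:matrix},
\[
P_{st}a_t=\frac{A_{st}\Gamma_t'(0)T_t}{(A\Gamma(T))_s},\qquad P_{st}b_t=\frac{A_{st}\Gamma_t'(T_t)T_t}{(A\Gamma(T))_s}.
\]
By \eqref{eq:three}, both matrices have spectral radius at most $1+o(|T|^2)$. By Lemmas \ref{lem:gap} and \ref{lem:matrix}, one of them has spectral radius at least $1+c|T|^2$. This is a contradiction.
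\end{proof}

It remains to prove Lemmas \ref{lem:apriori}--\ref{lem:matrix}. For the first we use a theorem of W.-K. Chen \cite{WKChen}: if $F$ is a convex function of a Gaussian vector and has all exponential moments, then $\lambda\mapsto\lambda^{-1}\log\EE e^{\lambda F}$ is convex on $\RR$. We also use the information-percolation comparison of \cite{AB,PW}, whose short proof we include.

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
Write $\tau$ for $\bar\tau$, so that $\rho(A)\leq1+\tau$. We may assume that $\tau$ is small. Otherwise the claims follow from $|R_s|\leq1$ and the Gaussian Poincar\'e inequality.

Let $Q^*$ be the planted law, with density $e^{\cH(\sigma)}/\EE Z$, and let $\ip\cdot$ be the Gibbs average for $\cH$. Under $Q^*$, the configuration $\sigma$ is uniform. For $i<j$, the total coefficient of the bit $\sigma_i\sigma_j$ is an observation of that bit with conditional law $\mathcal N(v\sigma_i\sigma_j,v)$, where $v=v_{ij}=A_{st}/N_t$ for $(i,j)\in I_s\times I_t$. Each $\sigma_i$ is observed in the same way, with $v\leq\kappa$. The Gibbs measure is the posterior law.

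\emph{Step 1: comparison with percolation.}
Suppose that a bit $\epsilon$ with prior $(\pi_+,\pi_-)$ is observed as $Y$, with conditional densities $f_\pm$ as above. Then
\[
\frac{\Var\EE[\epsilon\mid Y]}{\Var\epsilon}=1-\int\frac{f_+f_-}{\pi_+f_++\pi_-f_-}\leq\EE\tanh(v+\sqrt v\,g)\leq v,
\]
where $g$ is standard normal. The first inequality holds because the middle expression is concave and symmetric in the prior.

Let $\sigma_D=\prod_{i\in D}\sigma_i$. Given all the other observations, the posterior mean of $\sigma_D$ is an affine function of the posterior mean of $\epsilon$. Its second moment therefore does not decrease if $Y$ is replaced by an observation that reveals $\epsilon$ with probability $v$. Make all these replacements, so that edges are open with probabilities $v_{ij}$ and sites are marked with probability $\kappa$. Then $\EE^*\ip{\sigma_D}^2$ is at most the probability that each unmarked cluster contains an even number of points of $D$. Expanding the exponential, we get for $\vartheta\geq0$
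\[
\EE^*\ip{e^{\pm\vartheta N_sR_s}}\leq\EE\prod_{\mathcal C\text{ marked}}e^{\vartheta|\mathcal C|}\prod_{\mathcal C\text{ unmarked}}\cosh(\vartheta|\mathcal C|)\leq\EE e^{\vartheta|\cD|}.
\]
Here $\cD$ is the union of the marked clusters after each site has received an extra mark with probability $1-e^{-\vartheta}$. The last step uses $\cosh z\leq e^{-z}+(1-e^{-z})e^z$.

\emph{Step 2: a cubic tail.}
Let $\tau^2\leq\vartheta\leq1$. We generate $\cD$ by Sellke's construction \cite{Sellke}. Site $i$ has an independent standard exponential threshold $E_i$. It joins $\cD$ once $E_i\leq\vartheta-\log(1-\kappa)-\sum_j\log(1-v_{ij})$, the sum being over the sites that have already joined. The final proportions $d_s=|\cD\cap I_s|/N_s$ satisfy
\[
N_sd_s=\#\{i\in I_s:E_i\leq u_s\},\qquad u_s=O(\vartheta)+(1+O(N^{-1}))(Ad)_s,
\]
where $u$ is a deterministic function of $d$.

Fix a possible value of $d$ with $|d|\geq C\sqrt\vartheta$. Let $w$ be the left Perron vector of $A$, normalized to have entries of order one. Since $1-e^{-u_s}\leq u_s-cu_s^2$,
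\[
\sum_sw_s\big(d_s-(1-e^{-u_s})\big)\geq c|d|^2-C\vartheta-C\tau|d|\geq c'|d|^2.
\]
So this value can occur only if some binomial variable with mean $O(N|d|)$ exceeds its mean by $cN|d|^2$. By Bernstein's inequality, this has probability at most $Ce^{-cN|d|^3}$. There are at most $(N+1)^k$ values of $d$, and $N\vartheta^{3/2}\geq c_0\log N$. Hence $\EE e^{\vartheta|\cD|}\leq e^{CN\vartheta^{3/2}}$.

Taking $\vartheta$ to be a small multiple of $q^2$ gives $\EE^*\ip{1_{|R_s|\geq q}}\leq2e^{-cNq^3}$ for $q\geq C\tau$. Consequently,
\begin{equation}\label{eq:cubic}
\log\EE^*\ip{e^{cN|R_s|^3}}\leq CN\tau^3,\qquad\EE^*\ip{R_s^2}\leq C\tau^2.
\end{equation}
Since percolation is monotone, the same bounds hold if any of the variances are reduced.

\emph{Step 3: entropy.}
Let $\mathcal E=\EE^*\log Z-\log\EE Z$. By Gaussian integration by parts, its derivative in the variance of the coefficient of $\sigma_D$ is $\frac12\EE^*\ip{\sigma_D}^2$. First remove the field and multiply all coupling variances by $t\in[0,1]$. For $t\leq1-2\tau$, Step 1 and a sum over open paths give
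\[
\partial_t\mathcal E\leq\frac CN\sum_{i,j}\PP(i\leftrightarrow j)\leq\frac C{1-t(1+\tau)}.
\]
For larger $t$, \eqref{eq:cubic} gives $\partial_t\mathcal E\leq CN\tau^2$. By \eqref{eq:cubic} again, restoring the field adds at most $CN\kappa\tau$. Thus $\mathcal E\leq C|\log\tau|+CN\tau^3\leq CN\tau^3$.

The function $\hat\psi(z)=z^{-1}\log\EE Z^z$ is convex, and $\hat\psi'(1)=\mathcal E$. Therefore
\[
\tfrac12\Var\log Z=\hat\psi'(0)\leq\mathcal E,\qquad\log\EE Z-\EE\log Z\leq\mathcal E.
\]
With $\kappa=0$, the first inequality is the variance bound.

Next, $x_l\EE_Q(U_l-U_{l-1})$ is an average of relative entropies, so $\EE_QU_l\geq U_0\geq\EE\log Z$. By \eqref{eq:Q}, the entropy of $Q$ relative to $Q^*$ equals $\log\EE Z-K^{-1}\sum_l\EE_QU_l$, which is at most $\mathcal E$. The entropy inequality and \eqref{eq:cubic} now give $\EE_{K-1}|R_s|^3\leq C\tau^3$. Finally, $\EE_lR_s^2=N_s^{-2}\sum_{i,j\in I_s}\EE_Q(\EE_Q[\sigma_i\sigma_j\mid\cF_l])^2$ is non-decreasing in $l$.
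\end{proof}

The next proof applies the Brascamp--Lieb inequality after conditioning on $\sigma$. This device is due to \cite{AL}, and it was extended to several species in \cite{BM}. We need a version that keeps track of the powers of $\tau$.

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
In Steps 1 and 2, expectations are under $Q$. Let $\Sigma_l=\Cov(\sigma\mid\cF_l)$. Since $\|\Sigma_l\|^2+|m_l|^4\leq\|\Sigma_l+m_lm_l^T\|^2$, Lemma \ref{lem:apriori} gives
\begin{equation}\label{eq:size}
\EE\|\Sigma_l\|^2+\EE|m_l|^4\leq CN^2\tau^2.
\end{equation}

\emph{Step 1: the Hessians are small.}
Add a deterministic field $y\cdot\sigma$ to $\cH$. The gradient of $U_l$ at $y=0$ is $m_l$; call its Hessian $G_l$. Then $G_{K-1}=\Sigma_{K-1}$ and $G_{l-1}=\EE[G_l\mid\cF_{l-1}]+x_l\Cov(m_l\mid\cF_{l-1})$. Hence
\begin{equation}\label{eq:sandwich}
x_{l+1}\Sigma_l\preceq G_l\preceq\Sigma_l\preceq NI.
\end{equation}
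Put $\eta=\kappa/K\leq1/N$. Adding $y$ is equivalent to tilting the law of $h_{l+1}$ by $e^{y\cdot h_{l+1}/\eta-|y|^2/2\eta}$. Differentiating this representation gives, for $l\leq K-2$,
\[
\Cov(m_{l+1},h_{l+1}\mid\cF_l)=\eta G_l,\qquad\Cov(h_{l+1}\mid\cF_l)=\eta I+\eta^2x_{l+1}G_l\preceq2\eta I.
\]
The Cauchy--Schwarz inequality for $m_{l+1}$ and $G_lh_{l+1}$ yields $\tr\Cov(m_{l+1}\mid\cF_l)\geq\eta\|G_l\|^2/2$. Sum over $l$, and set $g_l=N^{-1}(\EE\|G_l\|^2)^{1/2}$. We obtain
\begin{equation}\label{eq:hess}
\Big(\frac1K\sum_{l\leq K-2}g_l\Big)^2\leq\frac{2\EE|m_{K-1}|^2}{\kappa N^2}\leq\frac{C\tau}{N\kappa}=C\tau^2\zeta^4.
\end{equation}

\emph{Step 2: concentration.}
Fix $s$, let $\Pi$ be the projection onto the coordinates in $I_s$, and let $M_l=|\Pi m_l|^2/N_s$. By \eqref{eq:size} and \eqref{eq:sandwich},
\begin{equation}\label{eq:transverse}
\EE_l(R_s-M_l)^2=N_s^{-2}\EE\big[\|\Pi\Sigma_l\Pi\|^2+2m_l^T\Pi\Sigma_l\Pi m_l\big]\leq C\tau g_l/x_{l+1}.
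\end{equation}
Let $J=\lceil\zeta K\rceil$ and $J\leq j\leq K-1-J$. A bar will denote the average over $j\leq l<j+J$. Put $X_l=\sigma^T\Pi m_l/N_s$. By gauge symmetry, conditioning on $\sigma=\one$ does not change the law of $\bar X$ or of $\sigma^T\Pi G_l\Pi\sigma$.

By \eqref{eq:Q}, the conditional law of the Gaussian variables has a density $e^{-V}$ with $V$ strictly convex and $\nabla^2V\succeq\frac JK\nabla^2\bar U$. Moreover $N_s\bar X=\partial_v\bar U$, where $v$ is the direction $\Pi\one$ in the variable $h_1$. The Brascamp--Lieb inequality \cite{BL} states that $\Var f\leq\EE[\nabla f^T(\nabla^2V)^{-1}\nabla f]$. It gives
\begin{equation}\label{eq:BL}
\Var\bar X\leq\frac K{JN_s^2}\EE[\sigma^T\Pi\bar G\Pi\sigma]\leq C\tau\bar g/\zeta.
\end{equation}
In the last step we used $\EE[\sigma\sigma^T\mid\cF_l]=\Sigma_l+m_lm_l^T$ and \eqref{eq:size}.

Let $Y=\EE[\bar X\mid\cF_j]$. Its mean is $\bar p_s$, and $Y\geq M_j\geq0$ because $M_l$ is a submartingale. Thus $|M_j-\bar p_s|\leq|Y-\bar p_s|+\min\{\bar p_s,Y-M_j\}$, and so
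\begin{equation}\label{eq:longitudinal}
\Var M_j\leq2\Var\bar X+2\bar p_s(\bar p_s-p_{j,s}).
\end{equation}
By monotonicity, $K^{-1}\sum_j(\bar p_s-p_{j,s})\leq C\zeta\tau$. Now sum \eqref{eq:transverse} and \eqref{eq:longitudinal} over these levels $j$, using \eqref{eq:hess}, \eqref{eq:BL} and $x_{j+1}\geq\zeta$. Each of the remaining $O(\zeta K)$ levels contributes at most $C\tau^2$. This proves the first bound of the lemma.

\emph{Step 3: the cavity equation.}
Fix $i\in I_s$ and use the cascade representation. Multiply the couplings between $i$ and the other sites by $\sqrt t$. Add to $\sigma_i$ an independent Gaussian field whose variance up to level $l$ is $(1-t)\theta_l(Ap_l)_s$; this is possible because that sequence is non-decreasing. Let $\nu_t$ be the averaged Gibbs measure, and let $R^-$ be the overlap with the term $i$ omitted. For replicas $a\ne b$ with $\gamma^a\wedge\gamma^b=l$, put
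\[
E_{ab}=R^-(\sigma^a,\sigma^b)-p_l,\qquad D_{ab}=\theta_l\,\sigma_i^a\sigma_i^b\,(AE_{ab})_s.
\]
For a bounded function $f$ of $n$ replicas, Gaussian integration by parts gives
\begin{equation}\label{eq:cav}
\frac d{dt}\nu_t(f)=\nu_t\Big(f\Big[\sum_{a<b\leq n}D_{ab}-n\sum_{a\leq n}D_{a,n+1}+\frac{n(n+1)}2D_{n+1,n+2}\Big]\Big).
\end{equation}
The $D_{ab}$ are bounded, and $N^{-1}\leq C\tau^2\zeta$. Gronwall's inequality and Step 2 therefore give $\nu_t|E_{12}|^2\leq C\tau^2\zeta$ for all $t$.

Let $\chi$ be any function of $\gamma^1\wedge\gamma^2$ with $|\chi|\leq1$. We have $\nu_1(\chi E_{12})=O(N^{-1})$, so \eqref{eq:cav} and the Cauchy--Schwarz inequality give $|\nu_0(\chi E_{12})|\leq C\tau^2\zeta$. As $\chi$ is arbitrary,
\begin{equation}\label{eq:means}
\frac1K\sum_l\big|\nu_0(E_{12}\mid\gamma^1\wedge\gamma^2=l)\big|\leq C\tau^2\zeta.
\end{equation}

Now take $f=\chi\sigma_i^1\sigma_i^2$. Two applications of \eqref{eq:cav} bound the second derivative of $\nu_t(f)$ by $C\tau^2\zeta$. At $t=0$ the recursion splits into a part for site $i$ and a part for the other sites. Given the tree of the replicas, the spins at $i$ are then independent of $E_{ab}$, and the conditional mean of $E_{ab}$ depends only on $\gamma^a\wedge\gamma^b$. Hence \eqref{eq:means} bounds the first derivative at $t=0$ by $C\tau^2\zeta$, and so $|\nu_1(f)-\nu_0(f)|\leq C\tau^2\zeta$.

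By symmetry within $I_s$, $\nu_1(f)=K^{-1}\sum_l\chi(l)p_{l,s}$. At $t=0$, the field on $\sigma_i$ has variance $T_{l,s}$ up to level $l$. The Cole--Hopf transformation thus gives $\nu_0(f)=K^{-1}\sum_l\chi(l)\Gamma_s(T_{l,s})$. Choosing $\chi(l)$ to be the sign of $p_{l,s}-\Gamma_s(T_{l,s})$ completes the proof.
\end{proof}

We turn to the one-spin inequalities. Part (i) of Lemma \ref{lem:gap} rests on the convexity of $\Gamma(u)/u$. Pei \cite{Pei} established this convexity on a first gap of the SK model, using a polynomial Lyapunov function along a planar trajectory. We follow that strategy, with an explicit function that can be checked by hand. Part (ii) and Lemma \ref{lem:matrix} are the additional ingredients that handle indefinite profiles.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $x=m$ on $(0,T]$. For $u\leq T$, the density of $Y_u$ is proportional to $e^{m\Phi(u,y)-y^2/2u}$. By \eqref{eq:shape}, the odd increasing function $\Phi_1(u,\cdot)$ is concave on $[0,\infty)$.

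\emph{Part (i).}
Put $q(u)=\Gamma(u)/u$. Fix $u$ and let $f(y)=m\sqrt u\,\Phi_1(u,\sqrt u\,y)$. Then
\begin{equation}\label{eq:qpp}
m^2u^4q''(u)=\EE\big[f''^2-2f'^3-2f'^2+2f^2\big],
\end{equation}
where $y>0$ has density proportional to $e^{-W}$, with $W'=y-f$. Introduce
\[
h=f/y,\qquad t=1-f'/h\in[0,1],\qquad\varphi=yf,\qquad S=-yf''/h.
\]
They satisfy $yh'=-th$, $y\varphi'=(2-t)\varphi$ and $yt'=S-t+t^2$. The integrand in \eqref{eq:qpp} is $h^2/y^2$ times
\[
I=S^2-2\varphi(1-t)^3-2y^2(1-t)^2+2y^4.
\]
For a function $\Theta$ of $y$, put $\mathsf D\Theta=y\Theta'-(1+2t+y^2-\varphi)\Theta$. Then $(h^2\Theta e^{-W}/y)'=(h^2/y^2)(\mathsf D\Theta)e^{-W}$. We take
\[
\Theta=3t^2-2\varphi-2y^2+\Omega,\qquad\Omega=-2\bar\varphi t^2+\tfrac13\bar\varphi^2(1+2t),\qquad\bar\varphi=\min\{\varphi,\tfrac98\}.
\]
This function is continuous, piecewise smooth, and $O(y^2)$ at zero, so $\EE[(h^2/y^2)\mathsf D\Theta]=0$. To prove $q''\geq0$, it suffices to show that $I\geq\mathsf D\Theta$.

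Direct expansion gives
\[
I-\mathsf D\Theta=(S-3t)^2+y^2t^2-\varphi t^2(9-2t)+2\varphi^2-\mathsf D\Omega.
\]
The coefficient of $y^2$ here is $t^2+\Omega\geq t^2(1-\bar\varphi)^2\geq0$. Dropping that term and minimizing over $S$ leaves
\[
I_0=-\tfrac14\Omega_t^2-t(2+t)\Omega_t-(2-t)\varphi\,\Omega_\varphi+(1+2t-\varphi)\Omega-\varphi t^2(9-2t)+2\varphi^2.
\]
For $\varphi<9/8$, this equals
\[
\varphi\big(t-\varphi+\tfrac13\varphi^2\big)^2+\tfrac19\varphi^2\big(9-12\varphi+5\varphi^2-\varphi^3\big).
\]
The cubic is decreasing and is positive at $9/8$, so $I_0\geq0$. For $\varphi>9/8$, we have $I_0=2\varphi^2-b_1\varphi+b_0$, where, with $g=27/64$,
\[
b_1=g(1+2t)+\tfrac{27}4t^2-2t^3,\qquad b_0=g(1-g)+\tfrac92gt+\big(\tfrac{27}{16}+2g\big)t^2.
\]
The function $b_1$ is convex on $[0,1]$, so $0\leq b_1\leq0.43+5.6t$. Hence $8b_0-b_1^2\geq1.7+10.3t-11.2t^2>0$, and again $I_0\geq0$. Thus $q$ is convex on $[0,T]$.

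Near zero, the convexity is strict. Indeed, \eqref{eq:shape} gives $\Phi_4(u,0)\leq-c$, so It\^o's formula yields
\[
\Gamma'''(u)=\EE\big[\Phi_4^2-12m\Phi_2\Phi_3^2+6m^2\Phi_2^4\big]\geq c-Cu.
\]
Therefore $q''(u)=\int_0^1z^2\Gamma'''(uz)\,dz\geq c$ for $u\leq\min\{c,T\}$. Since $T\leq C$ and $q\leq1$,
\[
a+b-2=\frac1{q(T)}\int_0^Tu\,q''(u)\,du\geq cT^2.
\]

\emph{Part (ii).}
Let $\mu\propto e^{-W}$ be the law of $Y_T$, and now let $f=\Phi_1(T,\cdot)$. We have $\Phi_2(0,0)=\EE_\mu[f'+mf^2]=\EE_\mu[yf]/T$. Rescale $y$ and $f$ so that $\EE_\mu y^2=\EE_\mu[yf]=1$, and put $h=f/y$. Since $\EE_\mu[yW']=1$, there is $z\geq0$ with
\[
W'=yw,\qquad w=1+z-zh.
\]
Let $\nu$ be the law of $|y|$ under $y^2\mu(dy)$. On $(0,\infty)$, the function $h$ decreases and $w$ increases, and both have $\nu$-mean one. Put $v=\Var_\nu h$ and $X=\EE_\nu h'^2$. Then $\EE_\mu f^2=1+v$ and
\[
a=\frac{1+z}{1+v},\qquad b=\frac{\EE_\mu f'^2}{(1+z)(1+v)}.
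\]
The hypothesis $a<1$ means that $z<v$.

We first bound $X$ from below by weighted Poincar\'e inequalities in the manner of \cite{ChenWang}. Let $\omega$ be one of $y$, $y/(5+y^2)$ and $1$. In each case $y\omega$ and $\chi_1=y\omega-2\omega/y-\omega'$ are increasing. By Chebyshev's correlation inequality, $\vartheta:=\EE_\nu[y\omega w]/\EE_\nu[y\omega]\geq1$. The function $\chi=\chi_1+(\vartheta-1)y\omega$ has $\nu$-mean zero, and
\[
\int_y^\infty\chi\,d\nu=\omega(y)\nu(y)-\int_y^\infty y'\omega\,(w-\vartheta)\,d\nu(y')\leq\omega(y)\nu(y),
\]
where $\nu(y)$ denotes the density. For $y<y'$ we have $(h(y')-h(y))^2\leq(\chi(y')-\chi(y))\int_y^{y'}h'^2/\chi'$. Integrating over such pairs gives
\[
v\leq\int_0^\infty\frac{h'^2}{\chi'}\Big(\int_y^\infty\chi\,d\nu\Big)dy\leq\EE_\nu\Big[h'^2\frac\omega{\chi_1'}\Big].
\]
The three weights $\omega/\chi_1'$ are
\[
\frac12,\qquad\frac{(5+y^2)^2}{100+12y^2}\leq\frac14+\frac{y^2}{12},\qquad\frac{y^2}{2+y^2}.
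\]
Also $\EE_\nu[y^2h'^2]\leq1+v$, because $0\leq-yh'=h-f'\leq h$. For the third weight, concavity of the harmonic mean gives $v^{-1}\geq X^{-1}+2/(1+v)$. We conclude that $v<1$ and
\begin{equation}\label{eq:X}
X\geq\max\Big\{2v,\ \frac{11v-1}3,\ \frac{v(1+v)}{1-v}\Big\}.
\end{equation}

Next, integration by parts gives $\EE_\mu f'=1-zv$ and
\[
\EE_\mu f'^2=X+\EE_\nu[h^2w]=X+(1+z)(1+v)-z\EE_\mu[f^2h].
\]
Chebyshev's inequality and the identity $h=f'-yh'$ give
\[
\EE_\mu[f^2h]\leq(1+v)\EE_\mu h\leq(1+v)(1-zv+\sqrt X).
\]
The inequality $a^{-1}+b^{-1}\leq2$ is equivalent to $\EE_\mu f'^2\geq(1+v)(1+z)^2/(1+2z-v)$. It therefore suffices to show that
\[
\Xi(z):=\frac X{1+v}+1-z\sqrt X+z^2v-\frac{(1+z)^2}{1+2z-v}\geq0\qquad\text{for all }z\in[0,v],
\]
with $X$ and $v$ held fixed. By \eqref{eq:X}, $\Xi(0)\geq0$. The last fraction has second derivative $2(1+v)^2/(1+2z-v)^3\geq2/(1+v)$.

If $v(1+v)>1$, then \eqref{eq:X} gives $\sqrt X\geq1+v$. The function $\Xi(z)-z^2v$ is concave, and its value at $z=v$ is at least $(1-v)X/(1+v)-v\geq0$. This settles that case.

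If $v(1+v)\leq1$, then $\Xi$ itself is concave, and we need only check that $\Xi(v)\geq0$. This reads
\[
\ell+v^2\geq\sqrt X,\qquad\text{where }\ell=\frac X{v(1+v)}-1.
\]
The difference of the two sides increases in $X$ for $X\geq2v$, so we may substitute the lower bounds in \eqref{eq:X}.
\begin{itemize}
\item For $v\leq1/5$, take $X=2v$. Then $\ell\geq2/3>\sqrt X$.
\item For $1/5\leq v\leq1/2$, take $X=(11v-1)/3$. Then $\ell$ is concave in $v$, with values $2/3,1,1$ at $1/5,1/3,1/2$. On $[1/5,1/3]$ we get $\ell\geq1/6+5v/2$, and $(1/6+5v/2)^2-X=(225v^2-102v+13)/36>0$. On $[1/3,1/2]$ we get $\ell\geq1$, and $(1+v^2)^2\geq1+2v^2\geq X$.
\item For $v\geq1/2$, take $X=v(1+v)/(1-v)$. Then $\ell=v/(1-v)\geq1$, and $(\ell+v^2)^2\geq\ell(\ell+2v^2)\geq\ell(1+v)=X$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
Let $X=\{s:a_s\geq b_s\}$ and let $Y$ be its complement. If either set is empty, then one of the vectors $a,b$ is at least $1+\delta/2$ in every coordinate, and the claim follows. So assume that both sets are nonempty. On all of $Y$ we have $a_s^{-1}+b_s^{-1}\leq2$, since this is automatic when $b_s>a_s\geq1$.

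Let $\rho_*$ be the largest of $1$ and the two spectral radii. We may assume that $\rho_*\leq1+\delta/2$. For $d=a/\rho_*$ and for $d=b/\rho_*$, the matrix $\diag(\pi/d)-M$ is positive semi-definite. By irreducibility its $X$ block is invertible, with inverse
\[
G(d)=\sum_{j\geq0}(DM_{XX})^jD,\qquad D=\diag(d_s/\pi_s)_{s\in X}.
\]
Put $w=M_{XY}\one$, $\chi=\one^Tw$ and $\pi(Y)=\sum_{s\in Y}\pi_s$. Testing the Schur complement against $\one$ gives
\begin{equation}\label{eq:schur}
\sum_{s\in Y}\pi_s/d_s\geq\pi(Y)-\chi+w^TG(d)w.
\end{equation}

Each entry of $G(d)$ is a power series in $d$ with non-negative coefficients and no constant term. It is therefore non-decreasing in $d$, and it is convex along the segment from $b/\rho_*$ to $a/\rho_*$, because $a\geq b$ on $X$. Hence, entrywise,
\[
\frac{G(a/\rho_*)+G(b/\rho_*)}2\geq G\Big(\frac{a+b}{2\rho_*}\Big)\geq\frac{1+\delta/2}{\rho_*}\,G(\one).
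\]
Moreover $G(\one)w=\one$. Averaging \eqref{eq:schur} over the two choices of $d$ gives
\[
(\rho_*-1)\,\pi(Y)\geq\Big(\frac{1+\delta/2}{\rho_*}-1\Big)\chi.
\]
Since $M$ is irreducible and its nonzero entries are comparable, $\chi\geq c\,\pi(Y)$. It follows that $\rho_*\geq1+c\delta$.
\end{proof}

\end{document}
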